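\documentclass[preprint,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}
\begin{frontmatter}
\title{Gini's gamma and Spearman's footrule for zero-inflated data: The exact joint region, and sharp bounds for arbitrary margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ties reduce the set of values that a concordance measure can take, and this set must be known before an estimate can be interpreted. Arends, Lyu, Mesfioui, Perrone and Trufin recently represented Gini's gamma and Spearman's footrule for zero-inflated continuous data and found the range of each measure separately. We determine exactly which pairs of values occur together. The result holds for all zero probabilities, and also when the probability of a joint zero is prescribed. One side of the region is explicit. The other is given by a convex minimization in three variables, which we simplify further under light and under heavy inflation. When both variables vanish with probability $0.8$, the region covers only $1/18$ of the rectangle allowed by the separate bounds. We also extend the representations and the separate sharp bounds to arbitrary margins, including zero-inflated counts.
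\end{abstract}
\end{frontmatter}

\section{Introduction}

Claim amounts, rainfall totals and many biomedical measurements are exactly zero in a large share of the observations. For such data, a rank-based measure of association cannot reach the ends of its usual range, so its value has to be compared with what the margins permit. When two measures are reported, the same question arises for the pair: a value of one may leave very little freedom to the other.

For a single measure, much is known. Kendall's tau was adapted to zero-inflated continuous data in \cite{Pimentel} and bounded sharply in \cite{Denuit}. Count data are treated in \cite{Perrone} for Kendall's tau and in \cite{ArendsCount,MTZ} for Spearman's rho. Concordance for general non-continuous variables, including a version of the footrule, is studied in \cite{Quessy,Tajar}. The work closest to ours is that of Arends et al.\ \cite{Arends}. For zero-inflated continuous margins, they represent Gini's gamma $\gamma$ and Spearman's footrule $\phi$ (their Theorems 3.1 and 3.2) and find the best-possible bounds on each (their Theorem 3.4). They leave discrete margins for future research.

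Joint regions involving these measures have been studied for continuous margins. Kokol Bukov\v{s}ek and Moj\v{s}kerc \cite{KBM} showed that the attainable pairs $(\phi,\gamma)$ form the quadrilateral
\begin{equation}\label{eq:cont}
\phi\ge-\tfrac12,\qquad \tfrac43\phi-\tfrac13\le\gamma\le\min\{\tfrac43\phi+\tfrac16,\ \tfrac23\phi+\tfrac13\}.
\end{equation}
Kendall's tau was added as a third coordinate in \cite{KBLMS}. The regions of Spearman's rho with $\phi$ and with $\gamma$ were found in \cite{AR,ARS} by optimal transport. These results do not cover margins with atoms.

In this paper, we find the exact $(\phi,\gamma)$ region for zero-inflated continuous margins, for every table of zero and non-zero outcomes. It contains the bounds of \cite{Arends} as projections and \eqref{eq:cont} as the case without zeros. Unlike \eqref{eq:cont}, it can have a curved boundary. As in \cite{AR,ARS}, we compute supporting lines by means of dual potentials, and as in \cite{ARS} we fold the ranks about $1/2$. The zeros lead to a different problem, in which only part of each margin is transported and that part must be chosen as well. We also remove all assumptions on the margins from the representations and the separate bounds of \cite{Arends}.

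Section~\ref{sec:background} fixes the notation and recalls the facts we use. Section~\ref{sec:results} states the results, Section~\ref{sec:numerical} illustrates them, and Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\section{Background}\label{sec:background}

Let $(X,Y)$ have distribution function $J$ and margins $F$ and $G$. Write $M=\min\{F,G\}$, $W=(F+G-1)_+$ and $\Pi=FG$, where $x_+=\max\{x,0\}$. If $(X_\star,Y_\star)\sim J_\star$ has the same margins and is independent of $(X,Y)$, the concordance function is $Q(J,J_\star)=\EE[\sgn(X-X_\star)\sgn(Y-Y_\star)]$. Following \cite{Arends}, we set
\begin{equation}\label{eq:def}
\gamma=Q(J,M)+Q(J,W)-Q(\Pi,M)-Q(\Pi,W),\qquad \phi=\tfrac32\,[Q(J,M)-Q(\Pi,M)].
\end{equation}
The identity $\sgn(x-x')=1_{\{x'\le x\}}+1_{\{x'<x\}}-1$ gives the formula of \cite{Tajar},
\begin{equation}\label{eq:MT}
Q(J,J_\star)=\EE\bigl[J_\star(X,Y)+J_\star(X^-,Y)+J_\star(X,Y^-)+J_\star(X^-,Y^-)\bigr]-1.
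\end{equation}
Since $Q$ is symmetric, it is affine and pointwise nondecreasing in each argument.

We call the margins \emph{zero-inflated continuous} if $X,Y\ge0$ and $F,G$ are continuous on $(0,\infty)$. Put $a=P(X=0)$, $b=P(Y=0)$ and $p_{11}=P(X>0,Y>0)$. By symmetry we assume $a\le b$, and we exclude the trivial case $b=1$. We use the constants
\[
\kappa=(1-a-b)_+,\qquad c=1-b-\kappa=\min\{a,1-b\},\qquad d=b-a,\qquad \omega=2d+4\kappa+(a+b-1)_+.
\]
The probability $p_{11}$ ranges over $[\kappa,1-b]$, and together with $a$ and $b$ it determines the table of zero and non-zero outcomes. The bounds $\gamma_{\min},\gamma_{\max},\phi_{\min},\phi_{\max}$ of \cite{Arends} are the values of \eqref{eq:def} at $J=W$ and $J=M$. They follow from the values \cite{Arends,Denuit}
\begin{equation}\label{eq:five}
\begin{gathered}
Q(M,M)=1-b^2,\quad Q(W,M)=(a+b-1)_+(1-b),\quad Q(W,W)=\kappa^2-2(1-a)(1-b),\\
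Q(\Pi,M)=\frac{1-b^3}{3},\qquad
Q(\Pi,W)=\begin{cases}(a^3+b^3-1)/3,&a+b\le1,\\-(1-a)(1-b),&a+b>1.\end{cases}
\end{gathered}
\end{equation}

Two standard facts will be needed. First, among the copulas with a prescribed value at a point of $(0,1)^2$, there are a pointwise smallest and a pointwise largest one \cite[Theorem 3.2.3]{Nelsen}. Second, call $S$ a \emph{top set} of a function $f$ on an interval if no value of $f$ outside $S$ exceeds a value of $f$ on $S$. The bathtub principle \cite[Theorem 1.14]{LL} states that then $\int f\varrho\le\int_S f$ whenever $0\le\varrho\le1$ and $\int\varrho=|S|$, where $|S|$ is the Lebesgue measure of $S$.

\section{Results}\label{sec:results}

\subsection{Representations of Gini's gamma and Spearman's footrule}

A tied observation occupies an interval of ranks. Write $I_x=[F(x^-),F(x)]$ and $K_y=[G(y^-),G(y)]$. For two possibly degenerate intervals, define
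\[
\delta([u_1,u_2],[v_1,v_2])=\frac12\sum_{i,j=1}^2|u_i-v_j|.
\]
For zero-inflated continuous margins, we also use the following functions on $D=[a,1]\times[b,1]$:
\[
A(u,v)=\Phi(\min\{u,v\}),\qquad B(u,v)=\bigl(\Psi_1(u)+\Psi_2(v)\bigr)_+,
\]
where
\begin{gather*}
\Phi(t)=2t-a+2(t-b)_+,\\
\Psi_1(u)=2u+2\min\{u,1-b\}-4+(a+b-1)_+,\qquad \Psi_2(v)=2v+2\min\{v,1-a\}.
\end{gather*}
All three are increasing and piecewise linear. The function $\Phi$ is convex, and $\Psi_1,\Psi_2$ are concave.

\begin{theorem}\label{thm:rep}
\emph{(a)} For arbitrary margins,
\[
Q(J,M)=1-\EE\,\delta(I_X,K_Y),\qquad Q(J,W)=\EE\,\delta(I_X,1-K_Y)-1.
\]
\emph{(b)} For zero-inflated continuous margins, let $\nu$ be the law of $(F(X),G(Y))$ restricted to the event $\{X>0,Y>0\}$, so that $\nu$ has mass $p_{11}$. Put $\xi=\int A\diff\nu$ and $\eta=\int B\diff\nu$. Then
\[
Q(J,M)=(a+b-1)(1-b)+\xi,\qquad Q(J,W)=\kappa^2-2(1-a)(1-b)+\eta,
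\]
and consequently
\begin{equation}\label{eq:coord}
\xi=\kappa(1-b)+\tfrac23(\phi-\phi_{\min}),\qquad \eta=\gamma-\gamma_{\min}-\tfrac23(\phi-\phi_{\min}).
\end{equation}
\end{theorem}

Part (a) is a short consequence of \eqref{eq:MT}. Part (b) shows that, given the margins, both measures depend only on the observations with two positive coordinates. This is what makes the joint region tractable.

\subsection{Best-possible bounds for arbitrary margins}

Let $\mathcal I$ and $\mathcal K$ be the countable families of nondegenerate intervals $I_x$ and $K_y$, and let $\mathcal K'=\{1-K:K\in\mathcal K\}$. Denote the midpoint of $I$ by $\bar I$. With sums over $I\in\mathcal I$ and $K\in\mathcal K$, define
\begin{align*}
T&=1-\sum_I|I|^2-\sum_K|K|^2+\sum_{I,K}|I\cap K|^2,\\
R&=\frac13\Bigl(1-\sum_I|I|^3-\sum_K|K|^3\Bigr)+4\sum_{I,K}\int_{I\cap K}(t-\bar I)(t-\bar K)\diff t,\\
N&=\sum_{I,K}\int_{I\cap K}\int_{I\cap(1-K)}\sgn\bigl(|s-\tfrac12|-|t-\tfrac12|\bigr)\diff t\diff s.
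\end{align*}
Let $T'$ and $R'$ be obtained from $T$ and $R$ by replacing $\mathcal K$ with $\mathcal K'$.

\begin{theorem}\label{thm:bounds}
For arbitrary margins, the sets of attainable values of $\gamma$ and of $\phi$ are, respectively,
\[
\bigl[\,N-T'-R+R',\ N+T-R+R'\,\bigr]\qquad\text{and}\qquad\bigl[\,\tfrac32(N-R),\ \tfrac32(T-R)\,\bigr].
\]
\end{theorem}

The choice $\mathcal I=\{[0,a]\}$, $\mathcal K=\{[0,b]\}$ gives Theorem 3.4 of \cite{Arends}. Adding one interval for each positive integer in the support covers zero-inflated counts. The numbers $3R$ and $-3R'$ are the bounds on Spearman's rho, which for discrete variables were obtained in another form in \cite{MTZ}.

Ties do not always shrink the range. For $\mathcal I=\{[\frac13,\frac59]\}$ and $\mathcal K=\{[\frac49,\frac23]\}$ we get $N=-\frac1{81}$ and $R=\frac13-\frac2{243}$. The footrule \eqref{eq:def} then reaches $-\frac{41}{81}$, which is below its continuous minimum $-\frac12$.

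\subsection{The exact joint region}

From now on the margins are zero-inflated continuous, unless stated otherwise. By \eqref{eq:coord}, we may describe the region in the coordinates $(\xi,\eta)$. Fix $p\in[\kappa,1-b]$ and $\lambda\ge0$. We define an upper and a lower bound for $\xi-\lambda\eta$.

The upper bound is
\begin{equation}\label{eq:H}
H_p(\lambda)=\begin{cases}
\displaystyle\max_{E\subseteq[b,1],\,|E|=p}\ \int_E\bigl(A(t,t)-\lambda B(t,t)\bigr)\diff t,&0\le\lambda\le1,\\[12pt]
\displaystyle\kappa(1-b)+\int_0^{p-\kappa}h_\lambda(j)\diff j,&\lambda>1,
\end{cases}
\end{equation}
where
\[
h_\lambda(j)=c-(\lambda-1)(\omega+4j)+2\max\{0,\ (\lambda-2)d,\ (\lambda-1)d-\kappa-j\}.
\]
In the first line, $E$ is simply a top set of a piecewise linear function.

The lower bound is
\begin{equation}\label{eq:L}
\begin{aligned}
L_p(\lambda)=\min\Bigl\{&\int_a^{a+q_1}\Phi+\int_{z_1}^{z_1+q_3}(\Phi-\lambda\Psi_1)-\lambda\int_{1-q_4}^1\Psi_1\\
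&+\int_b^{b+q_2}\Phi+\int_{z_2}^{z_2+q_4}(\Phi-\lambda\Psi_2)-\lambda\int_{1-q_3}^1\Psi_2\Bigr\}.
\end{aligned}
\end{equation}
The minimum is over $q_1,\dots,q_4\ge0$ with sum $p$, and over
\[
a+q_1\le z_1\le1-q_3-q_4,\qquad b+q_2\le z_2\le1-q_3-q_4.
\]
The expression in braces is piecewise quadratic. The best $z_1$ and $z_2$ are read off from sublevel sets of the convex functions $\Phi-\lambda\Psi_1$ and $\Phi-\lambda\Psi_2$. We show in the proof that what remains is a convex function of $q$, which has three free coordinates. The following is our main result.

\begin{theorem}\label{thm:region}
Let $0\le a\le b<1$ and $\kappa\le p\le1-b$. A pair $(\phi,\gamma)$ is attained by a distribution with margins $F,G$ and $p_{11}=p$ if and only if its coordinates \eqref{eq:coord} satisfy
\begin{equation}\label{eq:region}
L_p(\lambda)\le\xi-\lambda\eta\le H_p(\lambda)\qquad\text{for all }\lambda\ge0.
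\end{equation}
For every $\lambda$, both bounds are attained.
\end{theorem}

The extremal distributions are constructed in the proof. Letting $p$ vary gives the region determined by the margins alone.

\begin{corollary}\label{cor:free}
If $p_{11}$ is not prescribed, a pair is attainable if and only if $L(\lambda)\le\xi-\lambda\eta\le H(\lambda)$ for all $\lambda\ge0$. Here $L=\min_pL_p$. For $\lambda\le1$, $H(\lambda)$ is the value of $\xi-\lambda\eta$ at $J=M$, and for $\lambda>1$,
\[
H(\lambda)=\kappa(1-b)+\int_0^c\bigl(h_\lambda(j)\bigr)_+\diff j.
\]
In particular, every $J$ satisfies $\gamma\ge\gamma_{\max}-\frac43(\phi_{\max}-\phi)$.
\end{corollary}

The minimization \eqref{eq:L} simplifies when the inflation is light or heavy.

\begin{theorem}\label{thm:closed}
\emph{(a)} If $b\le\frac14$, the inequalities $\xi-\lambda\eta\ge L(\lambda)$, $\lambda\ge0$, are together equivalent to
\[
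\phi\ge\phi_{\min},\qquad \gamma\le\min\Bigl\{\frac43\phi+\frac16-\frac{a^3+2b^3}{3},\ \frac23\phi+\frac{1-a^3-b^3}{3}\Bigr\}.
\]
\emph{(b)} If $a+b\ge1$, then $L_p(\lambda)=p\,(2b-a-\lambda(1+d))+\Lambda$. For $\lambda\ge2$, $\Lambda=p^2-2(\lambda-2)(1-b-p)p$. For $\lambda\le2$,
\[
\Lambda=\min_{0\le i\le\min\{d,p\}}\Bigl\{2(p-i)^2-\bigl(p-i-\tfrac{\lambda i}2\bigr)_+^2+(\lambda+|\lambda-1|)\,i^2-2(1-\lambda)_+\,d\,i\Bigr\}.
\]
\emph{(c)} If $a=b\ge\frac12$, the region for $p_{11}=p$ is the polygon
\begin{equation}\label{eq:pentagon}
\begin{gathered}
\xi\ge p(b+p),\qquad \xi-2\eta\ge p(b+p-2),\qquad \xi-\eta\le(1-b)p,\\
p(2b-1+2p)\le\eta\le p(3-2b-2p).
\end{gathered}
\end{equation}
If $p_{11}$ is not prescribed, the region is
\begin{equation}\label{eq:lens}
0\le\eta\le1-b,\qquad \eta(b+\eta)\le\xi\le\eta+\frac{1-b}{4}\Bigl(\sqrt{(2b-1)^2+8\eta}-2b+1\Bigr).
\end{equation}
In the $(\phi,\gamma)$ plane, it covers the fraction $\frac{1-b}{3(2-b)}$ of $[\phi_{\min},\phi_{\max}]\times[\gamma_{\min},\gamma_{\max}]$.
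\end{theorem}

For $a=b=0$, Corollary~\ref{cor:free} and part (a) give back \eqref{eq:cont}. Part (c) shows that the region takes up a vanishing share of the rectangle as the inflation tends to one.

In practice the positive values may be tied as well, for example through rounding. The next result controls the effect.

\begin{corollary}\label{cor:ties}
Let $F,G$ be arbitrary margins on $[0,\infty)$ with masses $a\le b<1$ at zero, and let $\Delta$ be the sum of the squared masses of all their other atoms. For each value of $p_{11}$, the attainable set of $(Q(J,M),Q(J,W))$ is within Hausdorff distance $\Delta$, in the maximum norm, of the set given by Theorems~\ref{thm:rep}(b) and~\ref{thm:region}.
\end{corollary}

For the empirical distribution of $n$ observations without positive ties, $\Delta\le2/n$.

\section{Numerical illustration}\label{sec:numerical}

We take one of the simulation settings of \cite{Arends}, namely $a=b=0.8$ with $J=(1-\alpha)\Pi+\alpha M$. The separate bounds are $-0.064\le\phi\le0.296$ and $-0.083\le\gamma\le0.357$. By Theorem~\ref{thm:closed}(c), only $1/18$ of this rectangle is attainable.

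Table~\ref{tab:ranges} evaluates \eqref{eq:lens} and \eqref{eq:pentagon} at the population values. In each row, knowing $\phi$ confines $\gamma$ to an interval of length below $0.04$, compared with $0.44$ for the separate bounds. Knowing $p_{11}$ as well brings the length below $0.02$.

\begin{table}[h]
\centering
\caption{Exact ranges of Gini's gamma for $a=b=0.8$, rounded to three decimals.}\label{tab:ranges}
\begin{tabular}{cccccc}
\toprule
$\alpha$&$p_{11}$&$\phi$&$\gamma$&Range given $\phi$&Range given $\phi$ and $p_{11}$\\
\midrule
0.2&0.072&0.059&0.071&$[0.065,0.092]$&$[0.067,0.081]$\\
0.5&0.120&0.148&0.179&$[0.173,0.208]$&$[0.176,0.194]$\\
0.8&0.168&0.237&0.286&$[0.283,0.318]$&$[0.285,0.297]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

We have determined the joint range of Gini's gamma and Spearman's footrule for zero-inflated continuous data, for every table of zero and non-zero outcomes. Under heavy inflation, either measure nearly determines the other. We have also given representations and separate sharp bounds that hold for all margins.

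Two questions remain. Outside the cases of Theorem~\ref{thm:closed}, we have left \eqref{eq:L} as a finite-dimensional convex problem and have not listed its pieces. For margins with further atoms, we know the joint region only up to the error in Corollary~\ref{cor:ties}. It would also be of interest to add Kendall's tau as a third measure, as is done in \cite{KBLMS} for continuous margins.

\section*{Appendix: Proofs of the results}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Theorem~\ref{thm:rep}}

For (a), apply \eqref{eq:MT} with $J_\star=M$ and $J_\star=W$. Use the identities $2\min\{u,v\}=u+v-|u-v|$ and $2(u+v-1)_+=u+v-1+|u+v-1|$, together with $\EE[F(X^-)+F(X)]=\EE[G(Y^-)+G(Y)]=1$.

For (b), put $k_M=1-\delta(I_X,K_Y)$ and $k_W=\delta(I_X,1-K_Y)-1$. Define the folded rank
\[
\hat t=\min\{t,\ 1-t,\ 1-b\},
\]
and note that $\hat v=\min\{v,1-v\}$ for $v\ge b$. With $u=F(X)$ and $v=G(Y)$, direct evaluation gives
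\begin{equation}\label{eq:table}
\begin{array}{l|lll}
&k_M&k_W&k_M-k_W\\\hline
X>0,\ Y>0&1-2|u-v|&2|u+v-1|-1&4\min\{\hat u,\hat v\}\\
X>0,\ Y=0&1+b-2\max\{u,b\}&1-b-2\min\{u,1-b\}&2\min\{\hat u,b\}\\
X=0,\ Y>0&1+a-2v&1-a-2\min\{v,1-a\}&2\min\{\hat v,a\}\\
X=0,\ Y=0&1-b&\kappa&c
\end{array}
\end{equation}
On $\{X>0\}$, the variable $F(X)$ has density one on $[a,1]$, and similarly for $Y$. Hence the margins of $\nu$ have densities $\varrho_X,\varrho_Y\le1$. The second and third rows of \eqref{eq:table} carry the densities $1-\varrho_X$ and $1-\varrho_Y$, and the fourth carries the mass $p_{11}+a+b-1$. If $k^{11},k^{10},k^{01},k^{00}$ denote the entries of a column, then
\[
\EE k=\int_a^1k^{10}\diff u+\int_b^1k^{01}\diff v+(a+b-1)k^{00}+\int\bigl(k^{11}-k^{10}-k^{01}+k^{00}\bigr)\diff\nu.
\]

For $k_M$, the first two integrals are $d(1-b)$ and $-d(1-b)$. The last integrand is $2v-2|u-v|-a+2(u-b)_+$. It equals $\Phi(u)$ if $u\le v$ and $\Phi(v)$ if $u>v$, so it is $A$.

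For $k_W$, each of the first two integrals is $\kappa^2-(1-a)(1-b)$, and $(a+b-1)\kappa=-\kappa^2$. If $u+v<1$, then $u<1-b$ and $v<1-a$. In that case the last integrand is $0$, while $\Psi_1(u)+\Psi_2(v)=4(u+v-1)<0$. If $u+v\ge1$, the integrand is $\Psi_1(u)+\Psi_2(v)$. This is nonnegative, because
\[
u+v\ge1+(a+b-1)_+,\qquad \min\{u,1-b\}+\min\{v,1-a\}\ge1-(a+b-1)_+.
\]
So the integrand is $B$ in both cases. Equation \eqref{eq:coord} now follows from \eqref{eq:def} and \eqref{eq:five}. \qed

\medskip
We record two facts for later use. We have $B=\Psi_1+\Psi_2$ wherever $u+v\ge1$. Also, the last column of \eqref{eq:table} gives
\begin{equation}\label{eq:fold}
A(u,v)-B(u,v)=c+2(\hat u-b)_++2(\hat v-a)_+-2|\hat u-\hat v|\qquad\text{on }D.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:bounds}}

Since $Q$ is monotone and affine, the extremes occur at $W$ and $M$, and mixtures of these attain every value in between. It remains to show that
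\[
Q(M,M)=T,\quad Q(W,W)=-T',\quad Q(M,\Pi)=R,\quad Q(W,\Pi)=-R',\quad Q(M,W)=N.
\]
Let $s,t$ be independent and uniform on $[0,1]$. We realize $M$ as the law of $(F^{-1}(s),G^{-1}(s))$ and $W$ as the law of $(F^{-1}(t),G^{-1}(1-t))$. Almost surely, $F^{-1}(s)=F^{-1}(t)$ holds exactly when $s$ and $t$ lie in a common $I\in\mathcal I$, and likewise for $G$.

The quantity $Q(M,M)$ is the probability that neither coordinate is tied, which is $T$ by inclusion--exclusion. Next, let $e_F(t)=t-\bar I$ on each $I\in\mathcal I$ and $e_F(t)=0$ elsewhere, and define $e_G$ in the same way. Then
\[
Q(M,\Pi)=4\int_0^1\bigl(t-\tfrac12-e_F(t)\bigr)\bigl(t-\tfrac12-e_G(t)\bigr)\diff t.
\]
This equals $R$, because $\int_I(t-\frac12)(t-\bar I)\diff t=|I|^3/12$. Replacing $Y$ by $-Y$ gives the formulas for $Q(W,W)$ and $Q(W,\Pi)$.

Finally, let $E_1$ be the event that $s$ and $t$ lie in a common $I$, and $E_2$ the event that $s$ and $1-t$ lie in a common $K$. Then
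\[
Q(M,W)=\EE\bigl[\sigma\,(1-1_{E_1})(1-1_{E_2})\bigr],\qquad \sigma=\sgn(s-t)\sgn(s+t-1)=\sgn\bigl(|s-\tfrac12|-|t-\tfrac12|\bigr).
\]
The map $(s,t)\mapsto(t,s)$ preserves $E_1$, the map $(s,t)\mapsto(1-t,1-s)$ preserves $E_2$, and both reverse the sign of $\sigma$. Only the term $\EE[\sigma1_{E_1\cap E_2}]=N$ survives. \qed

\subsection{Proof of Theorem~\ref{thm:region}}

\subsubsection{Reduction to supporting lines}

Call a measure on $D$ \emph{admissible} if it has mass $p$ and its margins have densities $\varrho_X,\varrho_Y\le1$. The measure $\nu$ of a distribution with $p_{11}=p$ is admissible. Conversely, every admissible measure arises in this way. To see this, map it by $(F^{-1},G^{-1})$, pair the unused densities $1-\varrho_X$ and $1-\varrho_Y$ with $Y=0$ and $X=0$ respectively, and put the mass $p+a+b-1\ge0$ at the origin.

The admissible measures form a weakly compact convex set, and $A,B$ are continuous. So the attainable set $\Omega_p$ of pairs $(\xi,\eta)$ is compact and convex.

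Prescribing $p_{11}$ amounts to prescribing the value of the copula at $(a,b)$. By \cite[Theorem 3.2.3]{Nelsen} and the monotonicity of $Q$, one point of $\Omega_p$ maximizes both coordinates and another minimizes both. If $a=0$, then $p=1-b$ is forced, and $M$ and $W$ provide these points. Thus the supporting inequalities whose normals have two coordinates of the same sign follow from the separate bounds on $\xi$ and $\eta$. Those bounds follow in turn from the sharp bounds on $\xi-\lambda\eta$, by taking $\lambda=0$ and $\lambda\to\infty$.

It therefore suffices to prove that the maximum and minimum of $\int(A-\lambda B)\diff\nu$ over admissible $\nu$ are $H_p(\lambda)$ and $L_p(\lambda)$.

\subsubsection{The maximum for $0\le\lambda\le1$}

Since $\Phi$ is increasing, $A(u,v)\le A(v,v)$. By \eqref{eq:fold} and the inequality $(\hat u-b)_+-(\hat v-b)_+\le|\hat u-\hat v|$, we also have $(A-B)(u,v)\le(A-B)(v,v)$. A convex combination of the two gives
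\[
(A-\lambda B)(u,v)\le(A-\lambda B)(v,v).
\]
The bathtub principle, applied to $\varrho_Y$, now yields the bound $H_p(\lambda)$. It is attained by the image of Lebesgue measure on a maximizing set $E$ under $t\mapsto(t,t)$.

\subsubsection{The maximum for $\lambda>1$}

Put $\varepsilon=\lambda-1$ and $s=p-\kappa$. Let $r_0=(\varepsilon d-\kappa)_+$ if $\varepsilon<1$ and $r_0=\infty$ if $\varepsilon\ge1$, and put $r=\min\{s,r_0\}$. Let $\nu^*$ be the sum of the images of Lebesgue measure under the three maps
\[
\begin{array}{ll}
j\mapsto(a+j,\ 1-a-j),&0\le j\le\kappa,\\
j\mapsto(a+\kappa+j,\ b+\kappa+j),&0\le j\le r,\\
j\mapsto(b+\kappa+j,\ b+\kappa+j),&r\le j\le s.
\end{array}
\]
Its margins are Lebesgue measure on
\[
S_1=[a,a+\kappa+r]\cup[b+\kappa+r,b+\kappa+s]\qquad\text{and}\qquad S_2=[b,b+p],
\]
so $\nu^*$ is admissible. All three segments lie in $\{u+v\ge1\}$. On the first and third, $\hat u=\hat v$. On the second, $u\le v$ and $u+v\ge1$ give $\hat u\ge\hat v=1-v$.

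\emph{The value at $\nu^*$.} The first segment is the measure $\nu$ of $J=W$. By \eqref{eq:coord} it contributes $\kappa(1-b)$. On the second segment,
\[
A=c+\omega+4j-4d+2(d-\kappa-j)_+,\qquad B=\omega+4j-2d.
\]
On the third, $A=c+\omega+4j$ and $B=\omega+4j$. By the choice of $r$, we have $A-\lambda B=h_\lambda(j)$ almost everywhere on both. Hence $\int(A-\lambda B)\diff\nu^*=H_p(\lambda)$.

\emph{Optimality.} Let $\chi$ be a nondecreasing $1$-Lipschitz function on $\mathbb R$. Write $A-\lambda B=(A-B)-\varepsilon B$ and use \eqref{eq:fold}, together with $B\ge\Psi_1+\Psi_2$ and $|\hat u-\hat v|\ge\chi(\hat u)-\chi(\hat v)$. This gives
\begin{equation}\label{eq:dual}
(A-\lambda B)(u,v)\le c+f(u)+g(v),
\end{equation}
where
\[
f(u)=2(\hat u-b)_+-2\chi(\hat u)-\varepsilon\Psi_1(u),\qquad g(v)=2(\hat v-a)_++2\chi(\hat v)-\varepsilon\Psi_2(v).
\]
Equality holds on the first and third segments. It holds on the second if $\chi$ has slope one between $\hat v$ and $\hat u$ there. If in addition $S_1$ and $S_2$ are top sets of $f$ and $g$, then the bathtub principle shows that $\nu^*$ is optimal.

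Up to additive constants, $f=f_0-2P_1$ and $g=g_0-2P_2$, where
\begin{align*}
f_0(u)&=2(\hat u-b)_++2\varepsilon(1-b-u)_+,&P_1(u)&=\varepsilon u+\chi(\hat u),\\
g_0(v)&=2(\hat v-a)_++2\varepsilon(1-a-v)_+,&P_2(v)&=\varepsilon v-\chi(\hat v).
\end{align*}
The functions $f_0$ and $g_0$ are nonnegative. They vanish outside $[a,a+\kappa]\subseteq S_1$ and $[b,b+\kappa]\subseteq S_2$, respectively. So it is enough to find $\chi$ such that $S_1$ is a top set of $-P_1$, $P_2$ is nondecreasing on $[b,1]$, and the slope condition holds when $r>0$. There are three cases.

\begin{itemize}
\item Suppose that $\varepsilon\ge1$. Take $\chi(t)=t$. Since $t\mapsto\hat t$ is $1$-Lipschitz, $P_1$ and $P_2$ are nondecreasing. Also $r=s$, so $S_1=[a,a+p]$.

\item Suppose that $\varepsilon<1$ and $b\le\frac12$. Then $d\le\kappa$, so $r=0$. Take $\chi(t)=\varepsilon t$. Then $P_2$ is nondecreasing and $P_1(u)=\varepsilon\min\{2u,1\}$. Since $S_1\supseteq[a,1-b]\supseteq[a,\frac12]$, it is a top set of $-P_1$.

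\item Suppose that $\varepsilon<1$ and $b>\frac12$. Then $d\ge\kappa$. Put
\[
n=\kappa+r_0=\max\{\kappa,\varepsilon d\}\le d,\qquad \theta=\varepsilon d/n\in[\varepsilon,1],
\]
with $\theta=1$ if $n=0$. Let $\chi$ have slope $\varepsilon$ to the left of $1-b-n$ and slope $\theta$ to the right. If $r>0$, then $\theta=1$, and $\hat v=1-b-\kappa-j\ge1-b-n$ on the second segment. So the slope condition holds. Since $\hat v=1-v$ on $[b,1]$, the function $P_2$ is nondecreasing.

We have $\hat u=\min\{u,1-b\}$ for $u\le b$ and $\hat u=1-u$ for $u\ge b$; we use the latter formula also for $u>1$. Put $u_0=a+n\in[1-b,b]$. The function $P_1$ is nondecreasing on $[a,b]$, and it rises by $\varepsilon(d-n)$ on $[u_0,b]$. On $[b,b+n]$ it falls linearly by $(\theta-\varepsilon)n=\varepsilon(d-n)$, and after that it is constant. Therefore $P_1\ge P_1(u_0)$ on $[u_0,\infty)$, with equality on $[b+n,\infty)$. If $s\le r_0$, then $S_1$ is an initial part of $[a,u_0]$. Otherwise $S_1=[a,u_0]\cup[b+n,b+p]$. In both cases $S_1$ is a top set of $-P_1$.
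\end{itemize}

\subsubsection{The minimum}

We first prove a rearrangement inequality.

\begin{lemma}
Let $\Phi,\Psi$ be continuous and nondecreasing on $[t_0,1]$, with $\Phi-\Psi$ convex. Let $\varrho,\varrho',\varrho''\ge0$ have sum at most one and integrals $q,q',q''$. Then there is $z\in[t_0+q,\,1-q'-q'']$ such that
\[
\int\bigl(\varrho\,\Phi+\varrho'(\Phi-\Psi)-\varrho''\Psi\bigr)\ge\int_{t_0}^{t_0+q}\Phi+\int_z^{z+q'}(\Phi-\Psi)-\int_{1-q''}^1\Psi.
\]
\end{lemma}

\begin{proof}
Let $Z=[t_0+q,1-q'']$. By convexity, there are a number $\mu$ and an interval $[z,z+q']\subseteq Z$ such that $\Phi-\Psi\le\mu$ on this interval and $\Phi-\Psi\ge\mu$ on the rest of $Z$. Put $e=\min\{0,\Phi-\Psi-\mu\}$ on $[t_0,1]$. Since $e\le0$ and $\varrho'\le1-\varrho-\varrho''$,
\[
\varrho'(\Phi-\Psi)\ge\mu\varrho'+(1-\varrho-\varrho'')e.
\]
So the left side of the claimed inequality is at least
\[
\mu q'+\int e+\int\varrho\,(\Phi-e)-\int\varrho''(\Psi+e).
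\]
Both $\Phi-e=\max\{\Phi,\Psi+\mu\}$ and $\Psi+e=\min\{\Psi,\Phi-\mu\}$ are nondecreasing. By the bathtub principle, the last expression is at least
\[
\int_{t_0}^{t_0+q}\Phi-\int_{1-q''}^1\Psi+\mu q'+\int_Ze.
\]
Finally, $\mu q'+\int_Ze=\int_z^{z+q'}(\Phi-\Psi)$.
\end{proof}

By the definitions of $A$ and $B$, we have $A-\lambda B=\min\{\ell_1,\ell_2,\ell_3,\ell_4\}$, where
\[
\ell_1=\Phi(u),\qquad \ell_2=\Phi(v),\qquad \ell_3=\ell_1-\lambda\Psi_1(u)-\lambda\Psi_2(v),\qquad \ell_4=\ell_2-\lambda\Psi_1(u)-\lambda\Psi_2(v).
\]
Split an admissible $\nu$ as $\nu_1+\dots+\nu_4$ according to the first index attaining this minimum, and let $q_i$ be the mass of $\nu_i$. Each $\ell_i$ is a function of $u$ plus a function of $v$. Apply the lemma to the first margins of $\nu_1,\nu_3,\nu_4$ with $\Psi=\lambda\Psi_1$. Apply it again to the second margins of $\nu_2,\nu_4,\nu_3$ with $\Psi=\lambda\Psi_2$. Adding the two inequalities gives
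\[
\int(A-\lambda B)\diff\nu=\sum_i\int\ell_i\diff\nu_i\ge L_p(\lambda).
\]

Conversely, take feasible parameters in \eqref{eq:L}. Let $\nu_i$ be any coupling of the Lebesgue measures on the two sets in row $i$ of the following array:
\[
\begin{array}{c|ll}
i&\text{set of }u&\text{set of }v\\\hline
1&[a,a+q_1]&\text{an unused set of measure }q_1\\
2&\text{an unused set of measure }q_2&[b,b+q_2]\\
3&[z_1,z_1+q_3]&[1-q_3,1]\\
4&[1-q_4,1]&[z_2,z_2+q_4]
\end{array}
\]
The intervals in each column do not overlap, and the unused sets exist because $p\le1-b\le1-a$. So $\nu=\sum_i\nu_i$ is admissible. Moreover, $\int(A-\lambda B)\diff\nu\le\sum_i\int\ell_i\diff\nu_i$, and this sum is the expression in braces in \eqref{eq:L}. Hence the minimum is $L_p(\lambda)$.

The same argument shows that, for fixed $q$, the minimum over $z_1,z_2$ equals the minimum of $\sum_i\int\ell_i\diff\nu_i$ over all $(\nu_i)$ with masses $q_i$ and admissible sum. Taking mixtures shows that this is convex in $q$, as claimed after \eqref{eq:L}. \qed

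\subsection{Proof of Corollaries~\ref{cor:free} and~\ref{cor:ties}}

The union of the sets $\Omega_p$ is the image of the weakly compact convex set of all copulas under a continuous affine map. Both coordinates are minimized at $W$ and maximized at $M$. So the reduction above applies, with the bounds $\min_pL_p$ and $\max_pH_p$. For $\lambda\le1$, the integrand in \eqref{eq:H} is nonnegative, since $A\ge0$ and, by \eqref{eq:fold}, $A-B\ge c$ on the diagonal. The maximum is then reached at $E=[b,1]$, which corresponds to $J=M$. For $\lambda>1$, the function $h_\lambda$ is decreasing and $p-\kappa$ ranges over $[0,c]$, which gives the stated integral. The last claim of Corollary~\ref{cor:free} is the case $\lambda=1$.

For Corollary~\ref{cor:ties}, let $(U,V)$ follow any copula $C$, and put $X=F^{-1}(U)$ and $Y=G^{-1}(V)$. Then $U\in I_X$ and $V\in K_Y$. Passing to zero-inflated continuous margins with the same $a$, $b$ and $C$ preserves $p_{11}$. It replaces $I_X$ by $\{U\}$ when $X>0$, and $K_Y$ by $\{V\}$ when $Y>0$. By the triangle inequality, these replacements change $\delta$ by at most $|I_X|$ and $|K_Y|$. By Theorem~\ref{thm:rep}(a), each concordance function changes by at most
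\[
\EE\bigl[|I_X|1_{\{X>0\}}+|K_Y|1_{\{Y>0\}}\bigr]=\Delta.
\]
Every distribution with either pair of margins arises from some $C$, so the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:closed}}

(a) Write $m=Q(J,M)$ and $w=Q(J,W)$. Monotonicity and \eqref{eq:five} give $m\ge0$ and $w\le0$. We claim that $m-w\ge\frac12$. Let $f=4\min\{\hat u,\frac14\}$ on $\{X>0\}$ and $f=2a$ on $\{X=0\}$. Define $g$ in the same way from $\hat v$ and $b$. Then $f,g\le1$ and $\EE f=\EE g=\frac34$. We check that $k_M-k_W\ge f+g-1$ in each row of \eqref{eq:table}.
\begin{itemize}
\item In the first row, $k_M-k_W\ge\min\{f,g\}\ge f+g-1$.
\item In the second row, the inequality follows from $f\le1$ if $\hat u\ge b$. If $\hat u<b$, it reads $2\hat u+2b\le1$, which holds. The third row is analogous.
\item In the fourth row, it reads $a+2b\le1$, which holds.
\end{itemize}
Taking expectations proves the claim.

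Now consider the copulas given by $V=U+\frac12$ and $V=\frac12-U$, both modulo one. For continuous margins they give $(m,w)=(0,-\frac12)$ and $(\frac12,0)$. Under either copula, if one coordinate is below $\frac14$, the other lies in $[\frac14,\frac34]$. On these two rectangles the first row of \eqref{eq:table} is affine in $(u,v)$. There the second and third rows are obtained from the first by setting $v=b/2$ and $u=a/2$, respectively. Hence zero inflation with $b\le\frac14$ leaves both values of $(m,w)$ unchanged.

It follows that the minimum of $m-\lambda w$ is $\frac12\min\{1,\lambda\}$. These bounds together are equivalent to $m\ge0$, $m-w\ge\frac12$ and $w\le0$. Equations \eqref{eq:def} and \eqref{eq:five} turn them into the stated inequalities.

\medskip
(b) Here $B=\Psi_1+\Psi_2=2u+2v-1-a-b\ge0$ on $D$. Thus $\ell_3\le\ell_1$ and $\ell_4\le\ell_2$, and we may take $q_1=q_2=0$. Put $\pi(t)=2(1-\lambda)(t-b)$ for $t\le b$ and $\pi(t)=2(2-\lambda)(t-b)$ for $t\ge b$. The expression in \eqref{eq:L} becomes
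\[
p\,(2b-a-\lambda(1+d))+\lambda(q_3^2+q_4^2)+\int_{z_1}^{z_1+q_3}\pi+\int_{z_2}^{z_2+q_4}\pi.
\]
If $\lambda\ge2$, then $\pi$ is nonincreasing, so $z_1=z_2=1-p\ge b$ is optimal. The last three terms then sum to $2(q_3^2+q_4^2)-2(\lambda-2)(1-b-p)p$, which is smallest at $q_3=q_4=p/2$.

If $\lambda\le2$, then $z_2=b$ is optimal and the last integral is $(2-\lambda)q_4^2$. Suppose that $[z_1,z_1+q_3]$ has length $i\le d$ to the left of $b$ and length $j$ to the right. The integral over it is at least
\[
|\lambda-1|\,i^2-2(1-\lambda)_+\,d\,i+(2-\lambda)j^2.
\]
Equality holds for the set $[a,a+i]\cup[b,b+j]$ if $\lambda\le1$, and for $[b-i,b+j]$ if $\lambda\ge1$. Either set can serve as the set of $u$ for $\nu_3$ in the construction above, since $j+q_4\le1-b$. Therefore $\Lambda$ is the minimum of
\[
2q_4^2+2j^2+2\lambda ij+(\lambda+|\lambda-1|)\,i^2-2(1-\lambda)_+\,d\,i
\]
over $i,j,q_4\ge0$ with $i\le d$ and $i+j+q_4=p$. For fixed $i$, the best choice is $j=\frac12(p-i-\lambda i/2)_+$, which gives the formula.

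\medskip
(c) Now $d=\kappa=0$. Part (b) and \eqref{eq:H} give
\begin{align*}
L_p(\lambda)&=p(b+p-\lambda)-2(\lambda-2)_+(1-b-p)p,\\
H_p(\lambda)&=(1-b)p+(1-\lambda)_+\,p(3-2b-2p)-(\lambda-1)_+\,p(2b-1+2p).
\end{align*}
Both are piecewise affine in $\lambda$. So \eqref{eq:region} reduces to the inequalities at $\lambda=0$, at the break points, and as $\lambda\to\infty$. These are \eqref{eq:pentagon}, together with the upper bound at $\lambda=0$, which \eqref{eq:pentagon} implies.

Put $\beta=1-b\le\frac12$, and let $s(\eta)$ be the nonnegative root of $s(2b-1+2s)=\eta$. Suppose that \eqref{eq:pentagon} holds for some $p\in[0,\beta]$. Then
\[
0\le\eta\le p(3-2b-2p)=\beta-(\beta-p)(1-2p)\le\beta.
\]
Also $p\le s(\eta)$, so $\xi\le\eta+\beta s(\eta)$, which is the upper bound in \eqref{eq:lens}. For the lower bound, if $p\ge\eta$, then $\xi\ge p(b+p)\ge\eta(b+\eta)$. If $p<\eta$, then $\xi\ge2\eta+p(b+p-2)\ge\eta(b+\eta)$, because $p(b+p-2)$ decreases on $[0,\frac12]$.

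The upper bound in \eqref{eq:lens} is attained by the diagonal measure on $[b,b+s(\eta)]$. The lower bound satisfies \eqref{eq:pentagon} with $p=\eta$, so it is attained too. Convexity gives all points in between.

The area of \eqref{eq:lens} is
\[
\int_0^\beta\bigl(\beta s(\eta)+\eta(\beta-\eta)\bigr)\diff\eta=\beta\int_0^\beta s(1-2\beta+4s)\diff s+\frac{\beta^3}6=\frac{\beta^3(2+\beta)}3.
\]
The map $(\xi,\eta)\mapsto(\xi,\xi+\eta)=(\frac23(\phi-\phi_{\min}),\gamma-\gamma_{\min})$ preserves area, and its two coordinates range over intervals of lengths $\beta(1+\beta)$ and $\beta(2+\beta)$. The fraction covered is therefore $\beta/(3(1+\beta))=(1-b)/(3(2-b))$. \qed

\end{document}
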